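# A Short Proof of an Explicit Exponential Rate for a Distributed Sylvester Equation Solver

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper gives a short proof of the convergence theorem of Cheng, Zeng and Hong (2020), whose primal-dual flow computes a least squares solution of $AX+XB=C$ over a connected undirected graph. We add one nonnegative term to the squared error and read the decay rate from a single identity. This yields their estimate, with the same prefactor, for all data and initial states. One correction is necessary: a two-agent example shows that the estimate is false with the value assigned to the parameter $\kappa$ in the original proof. Our value of $\kappa$ is explicit, and it is at least as large as any constant for which the error bound used in that proof is valid.

*Keywords:* Sylvester equations, Distributed optimization, Primal-dual flow, Exponential convergence.

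## 1. INTRODUCTION

Sylvester equations arise throughout control theory, and centralized solvers such as that of Bartels and Stewart (1972) have long been standard. When the coefficients are spread over a network, the agents must instead compute a solution by communicating with their neighbors. Zeng et al. (2018) designed flows of this kind for $AXB=C$, and Deng et al. (2019) treated Sylvester equations that have an exact solution. Cheng et al. (2020) dropped the solvability assumption and stated an explicit exponential rate. A later method with a constant step size appears in Cheng et al. (2024).

Two techniques for obtaining such rates are relevant here. The first rests on metric subregularity, an error bound for the primal-dual vector field, which Liang et al. (2019) used for convex costs. Cheng et al. (2020) take this route. They add the Lagrangian gap to the squared error, bound the sum from both sides, differentiate it, and apply the error bound. However, the constant given for that last step is incorrect.

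The second technique couples the primal and dual errors in a quadratic Lyapunov function (Gharesifard and Cortés, 2014; Kia et al., 2015; Qu and Li, 2019). Closest to our argument are Kia et al. (2015) and Yi et al. (2019). For a related flow with strongly convex costs, the former use both the squared sum of the two errors and an inverse Laplacian weight on the dual error. The latter replace strong convexity by growth of the penalized cost away from the solution set. In both, the rate comes from tuning auxiliary weights and then comparing the Lyapunov function and its derivative separately with the squared error.

We borrow these ingredients, but place the inverse Laplacian on the sum of the errors and take the desired rate itself as the coefficient. The contributions are the following.

1) For any connected undirected graph, we prove the estimate of Cheng et al. (2020), with a corrected $\kappa$, by completing one square. The proof needs no metric subregularity, no derivative of the Lagrangian gap, no auxiliary weights, and no upper bound of the Lyapunov function by the squared error.
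2) In comparison with the original argument, no rate is lost: our $\kappa$ is at least every valid constant in its error bound.
3) We show by a counterexample that the published value of $\kappa$ cannot be kept.

Section 2 fixes the notation, and Section 3 recalls the problem and the algorithm. Section 4 proves the theorem and compares the constants. The counterexample is in Section 5, and Section 6 closes the paper.

## 2. PRELIMINARIES

### 2.1 Matrices

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm (Frobenius for matrices), $\otimes$ for the Kronecker product, and $\mathrm{col}\{\cdot\}$ for stacked vectors. Let $S\neq0$ be symmetric positive semi-definite, with pseudoinverse $S^\dagger$, smallest nonzero eigenvalue $s_-$ and largest eigenvalue $s_+$. Diagonalizing $S$ shows that, for $\mathbf v\perp\ker S$,

$$
s_-\|\mathbf v\|^2\le\langle \mathbf v,S\mathbf v\rangle\le s_+\|\mathbf v\|^2,\qquad \|S^\dagger \mathbf v\|\le \|\mathbf v\|/s_- . \tag{1}
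$$

### 2.2 Graph theory

There are $n\ge2$ agents, linked by a weighted undirected graph $\mathcal G$ with Laplacian $L=[L_{ij}]$.

**Assumption 1.** $\mathcal G$ is connected.

Thus $L$ is symmetric positive semi-definite and $\ker L$ is spanned by $\mathbf 1_n$. Let $\ell$ and $\delta_L$ be the smallest nonzero and the largest eigenvalue of $L$. For unknowns in $\mathbb R^{m\times r}$, put $\hat L=L\otimes I_{mr}$. Then $\Pi=\hat L^\dagger\hat L$ is the orthogonal projection onto $(\ker\hat L)^\perp$.

## 3. PROBLEM FORMULATION AND ALGORITHM

The model and the algorithm in this section are those of Cheng et al. (2020).

### 3.1 Problem formulation

Given $A\in\mathbb R^{m\times m}$, $B\in\mathbb R^{r\times r}$ and $C\in\mathbb R^{m\times r}$, we seek a least squares solution of

$$
AX+XB=C, \tag{2}
$$

that is, a minimizer of $\|AX+XB-C\|$. Agent $i$ knows a block of rows or columns of each coefficient. Padding these blocks with zeros gives matrices $\bar A_i,\bar B_i,\bar C_i$ whose sums over $i$ are $A,B,C$. With local variables $X_i,M_i\in\mathbb R^{m\times r}$, the distributed problem is

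$$
\begin{gathered}
\min\ \frac12\sum_{i=1}^n\|G_i\|^2\quad\text{s.t. } X_1=\dots=X_n,\\
G_i=\bar A_iX_i+X_i\bar B_i-\bar C_i+\sum_{j=1}^nL_{ij}M_j .
\end{gathered}\tag{3}
$$

If all $X_i$ equal $X$, then varying the $M_j$ produces exactly those tuples $(G_i)$ whose sum is $AX+XB-C$. The least cost for this $X$ is therefore $\frac1{2n}\|AX+XB-C\|^2$. Hence (3) has optimal solutions, and each of them gives a least squares solution of (2).

### 3.2 Algorithm design

Let $\Lambda_i\in\mathbb R^{m\times r}$ be multipliers. Vectorize $X_i,M_i,\Lambda_i,\bar C_i$ by columns and stack them over $i$ to obtain $\mathbf x,\mathbf m,\boldsymbol\lambda,\mathbf c$. Let $R$ be block diagonal with blocks $I_r\otimes\bar A_i+\bar B_i^\top\otimes I_m$, and let $\delta_R^2$ be the largest eigenvalue of $R^\top R$. For $\mathbf z=\mathrm{col}\{\mathbf x,\mathbf m,\boldsymbol\lambda\}$, the augmented Lagrangian of (3) is

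$$
\mathcal L(\mathbf z)=\tfrac12\|R\mathbf x+\hat L\mathbf m-\mathbf c\|^2+\langle\boldsymbol\lambda,\hat L\mathbf x\rangle+\tfrac12\langle\mathbf x,\hat L\mathbf x\rangle. \tag{4}
$$

The agents descend $\mathcal L$ in $\mathbf x,\mathbf m$ and ascend it in $\boldsymbol\lambda$.

**Algorithm 1.** From arbitrary $X_i^0,M_i^0,\Lambda_i^0$, agent $i$ follows

$$
\begin{aligned}
\dot X_i&=-\bar A_i^\top G_i-G_i\bar B_i^\top-\textstyle\sum_jL_{ij}(X_j+\Lambda_j),\\
\dot M_i&=-\textstyle\sum_jL_{ij}G_j,\\
\dot\Lambda_i&=\textstyle\sum_jL_{ij}X_j .
\end{aligned}
$$

Time is indicated by a superscript when needed.

## 4. CONVERGENCE PERFORMANCE

In vector form, Algorithm 1 reads

$$
\begin{cases}
\dot{\mathbf x}=-R^\top(R\mathbf x+\hat L\mathbf m-\mathbf c)-\hat L(\mathbf x+\boldsymbol\lambda),\\
\dot{\mathbf m}=-\hat L(R\mathbf x+\hat L\mathbf m-\mathbf c),\\
\dot{\boldsymbol\lambda}=\hat L\mathbf x .
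\end{cases}\tag{5}
$$

The Hessian of $\mathcal L$ in the primal variable $\mathbf u=\mathrm{col}\{\mathbf x,\mathbf m\}$ is

$$
F=\begin{bmatrix}R^\top R+\hat L&R^\top\hat L\\ \hat LR&\hat L^2\end{bmatrix},
\qquad
\langle\mathbf u,F\mathbf u\rangle=\|R\mathbf x+\hat L\mathbf m\|^2+\langle\mathbf x,\hat L\mathbf x\rangle. \tag{6}
$$

Let $\mu>0$ be its smallest nonzero eigenvalue, and set

$$
\kappa=\min\{\ell^2,\ (\delta_R^2+2\delta_L)\mu\},\qquad
\gamma=\frac{\kappa}{\delta_R^2+2\delta_L}. \tag{7}
$$

Since (5) has many equilibria, we first select the one that will be the limit. Take an optimal solution $\mathbf u^\circ$ of (3). There the gradient of the cost in $\mathbf m$ vanishes. The gradient in $\mathbf x$ is orthogonal to $\ker\hat L$, so it equals $-\hat L\boldsymbol\lambda^\circ$ for some $\boldsymbol\lambda^\circ$. Thus $\mathbf z^\circ=\mathrm{col}\{\mathbf u^\circ,\boldsymbol\lambda^\circ\}$ is an equilibrium.

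By (6), translation by an element of $\mathcal N=\ker F\times\ker\hat L$ changes none of $R\mathbf x+\hat L\mathbf m$, $\hat L\mathbf x$ and $\hat L\boldsymbol\lambda$. Every point of $\mathbf z^\circ+\mathcal N$ is therefore an equilibrium whose primal part solves (3). Let $\mathbf z^*$ be the one nearest to $\mathbf z^0$, and use a tilde for the difference from $\mathbf z^*$. Then $\tilde{\mathbf z}^0\perp\mathcal N$ and

$$
\dot{\tilde{\mathbf u}}=-F\tilde{\mathbf u}-\mathrm{col}\{\hat L\tilde{\boldsymbol\lambda},\mathbf 0\},\qquad
\dot{\tilde{\boldsymbol\lambda}}=\hat L\tilde{\mathbf x}. \tag{8}
$$

This velocity is orthogonal to $\mathcal N$, because $\hat L\mathbf x=\mathbf 0$ whenever $\mathrm{col}\{\mathbf x,\mathbf m\}\in\ker F$. Hence, at all times,

$$
\tilde{\mathbf u}\perp\ker F,\qquad\tilde{\boldsymbol\lambda}\perp\ker\hat L. \tag{9}
$$

Put $\mathbf g=R\tilde{\mathbf x}+\hat L\tilde{\mathbf m}$ and $\mathbf y=\Pi\tilde{\mathbf x}+\tilde{\boldsymbol\lambda}$, so that $\mathbf y\perp\ker\hat L$. Our Lyapunov function is

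$$
W=\|\tilde{\mathbf z}\|^2+\gamma\langle\mathbf y,\hat L^\dagger\mathbf y\rangle. \tag{10}
$$

The prefactor in Cheng et al. (2020) is expressed through their function

$$
V=\delta_L\|\tilde{\mathbf z}\|^2+\mathcal L(\mathbf z)-\mathcal L(\mathbf z^*). \tag{11}
$$

Lemma 1 serves only to recover that prefactor. The decay comes from Lemma 2.

**Lemma 1.** Under Assumption 1, $W\le 2V/\delta_L$ along Algorithm 1.

**Proof.** The quadratic function $\mathcal L$ is stationary at $\mathbf z^*$, so its increment equals its quadratic part:

$$
2\big(\mathcal L(\mathbf z)-\mathcal L(\mathbf z^*)\big)
=\|\mathbf g\|^2+\langle\mathbf y,\hat L\mathbf y\rangle-\langle\tilde{\boldsymbol\lambda},\hat L\tilde{\boldsymbol\lambda}\rangle
\ge\ell\|\mathbf y\|^2-\delta_L\|\tilde{\mathbf z}\|^2 .
$$

Thus $2V/\delta_L\ge\|\tilde{\mathbf z}\|^2+(\ell/\delta_L)\|\mathbf y\|^2$. This is at least $W$ by (1), since $\gamma/\ell\le\ell/\delta_L$. □

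**Lemma 2.** Under Assumption 1, $\dot W\le-\gamma W$ along Algorithm 1.

**Proof.** The coupling terms in (8) cancel in the derivative of $\|\tilde{\mathbf z}\|^2$, leaving $-2\langle\tilde{\mathbf u},F\tilde{\mathbf u}\rangle$. Expanding one of the two copies by (6) gives

$$
\frac{d}{dt}\|\tilde{\mathbf z}\|^2
=-\langle\tilde{\mathbf u},F\tilde{\mathbf u}\rangle-\|\mathbf g\|^2-\langle\tilde{\mathbf x},\hat L\tilde{\mathbf x}\rangle. \tag{12}
$$

The terms $\hat L\tilde{\mathbf x}$ cancel in the derivative of $\mathbf y$, so $\dot{\mathbf y}=-\Pi R^\top\mathbf g-\hat L\tilde{\boldsymbol\lambda}$. Since $\mathbf y-\tilde{\boldsymbol\lambda}=\Pi\tilde{\mathbf x}$,

$$
\begin{aligned}
\frac{d}{dt}\langle\mathbf y,\hat L^\dagger\mathbf y\rangle
&=-2\langle\mathbf g,R\hat L^\dagger\mathbf y\rangle-2\langle\mathbf y,\tilde{\boldsymbol\lambda}\rangle\\
&=-2\langle\mathbf g,R\hat L^\dagger\mathbf y\rangle+\|\Pi\tilde{\mathbf x}\|^2-\|\mathbf y\|^2-\|\tilde{\boldsymbol\lambda}\|^2 .
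\end{aligned}\tag{13}
$$

Add (12), $\gamma$ times (13), and $\gamma W$. The terms in $\|\tilde{\boldsymbol\lambda}\|^2$ cancel, and completing the square in $\mathbf g$ yields

$$
\begin{aligned}
\dot W+\gamma W={}&-\|\mathbf g+\gamma R\hat L^\dagger\mathbf y\|^2\\
&-\big[\langle\tilde{\mathbf u},F\tilde{\mathbf u}\rangle-\gamma\|\tilde{\mathbf u}\|^2\big]\\
&-\big[\langle\tilde{\mathbf x},\hat L\tilde{\mathbf x}\rangle-\gamma\|\Pi\tilde{\mathbf x}\|^2\big]\\
&-\gamma\big[\|\mathbf y\|^2-\gamma\|R\hat L^\dagger\mathbf y\|^2-\gamma\langle\mathbf y,\hat L^\dagger\mathbf y\rangle\big].
\end{aligned}\tag{14}
$$

By (1) and (9), the three brackets are nonnegative if, respectively,

$$
\gamma\le\mu,\qquad\gamma\le\ell,\qquad\gamma(\delta_R^2+\ell)\le\ell^2. \tag{15}
$$

All three conditions follow from (7) and $\ell\le\delta_L$. □

The main result is now immediate.

**Theorem 1.** Let Assumption 1 hold and let $\kappa$ be given by (7). For any $A,B,C$ and any initial state, Algorithm 1 converges to $\mathbf z^*$, whose primal part solves (3) and gives a least squares solution of (2). For all $t\ge0$, the stacked matrix errors satisfy

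$$
\|\tilde X^t\|^2+\|\tilde M^t\|^2+\|\tilde\Lambda^t\|^2\le\frac{2V^0}{\delta_L}\,\mathrm e^{-\frac{\kappa}{\delta_R^2+2\delta_L}t}. \tag{16}
$$

**Proof.** The optimality of $\mathbf z^*$ was shown when it was chosen. The left side of (16) is $\|\tilde{\mathbf z}^t\|^2$. By (10), Lemma 2 and Lemma 1, in that order,

$$
\|\tilde{\mathbf z}^t\|^2\le W^t\le W^0\mathrm e^{-\gamma t}\le\frac{2V^0}{\delta_L}\mathrm e^{-\gamma t}.\qquad\square
$$

It remains to compare constants. Inequality (16) is inequality (37) of Cheng et al. (2020), whose statement leaves $\kappa$ to be defined in the proof. There it enters through their inequality (39), which implies the error bound

$$
\|\dot{\mathbf z}^0\|^2\ge\kappa'\|\tilde{\mathbf z}^0\|^2\quad\text{for every initial state}, \tag{17}
$$

with their constant as $\kappa'$. By Theorem 1, $\mathbf z^\circ+\mathcal N$ contains all equilibria. So $\|\tilde{\mathbf z}^0\|$ is the distance to the equilibrium set, and (17) is precisely metric subregularity of the vector field.

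**Proposition 1.** Under Assumption 1, every $\kappa'$ satisfying (17) is at most $\kappa$. Hence (16) holds with any such $\kappa'$ in place of $\kappa$.

**Proof.** Every vector in $\mathcal N^\perp$ occurs as $\tilde{\mathbf z}^0$. First take $\tilde{\mathbf u}^0=\mathbf 0$, and let $\tilde{\boldsymbol\lambda}^0$ be a unit eigenvector of $\hat L$ for $\ell$. Then (8) gives $\kappa'\le\ell^2$. Next take $\tilde{\boldsymbol\lambda}^0=\mathbf 0$, and let $\tilde{\mathbf u}^0$ be a unit eigenvector of $F$ for $\mu$. Then (8) and (6) give

$$
\kappa'\le\mu^2+\|\hat L\tilde{\mathbf x}^0\|^2\le\mu^2+\delta_L\mu .
$$

The second bound is at most $2\delta_L\mu$ when $\mu\le\delta_L$, and the first is at most $2\delta_L\mu$ otherwise. Thus $\kappa'\le\min\{\ell^2,2\delta_L\mu\}\le\kappa$. □

*Remark 1.* The value printed in Cheng et al. (2020), which we call $\kappa_0$, is the smallest nonzero eigenvalue of

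$$
\mathrm{diag}\{(R^\top R+\hat L)^2,\ \hat LRR^\top\hat L,\ \hat L^2\}. \tag{18}
$$

As $\kappa_0\le\ell^2$, Theorem 1 proves (16) with $\kappa_0$ whenever $\kappa_0\le(\delta_R^2+2\delta_L)\mu$. Without a restriction, (16) with $\kappa_0$ is false, as Section 5 shows.

*Remark 2.* Lemma 2 uses only (15), so it also holds with the larger rate $\gamma_1=\min\{\mu,\ell^2/(\delta_R^2+\ell)\}$ in place of $\gamma$. In that case $W\le\|\tilde{\mathbf z}\|^2+\|\mathbf y\|^2\le3\|\tilde{\mathbf z}\|^2$, which gives $\|\tilde{\mathbf z}^t\|^2\le3\,\mathrm e^{-\gamma_1t}\|\tilde{\mathbf z}^0\|^2$.

## 5. NUMERICAL EXAMPLE

Take two agents joined by an edge of weight one, so that $\ell=\delta_L=2$. For $0<\varepsilon\le1$, let

$$
A=\mathrm{diag}\{1,2\},\qquad B=\mathrm{diag}\{1,\varepsilon-1\},\qquad C=0 .
$$

The unique solution of (2) is $X=0$. Agent $i$ holds row $i$ of $A$ and column $i$ of $B$ and $C$. The four matrix entries then evolve independently. On each entry, $\hat L$ acts as $L$ and $R$ acts as $\mathrm{diag}\{p,q\}$, with the following values.

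| Entry | $(1,1)$ | $(1,2)$ | $(2,1)$ | $(2,2)$ |
|---|---|---|---|---|
| $(p,q)$ | $(2,0)$ | $(1,\varepsilon-1)$ | $(1,2)$ | $(0,1+\varepsilon)$ |

Hence $\delta_R^2+2\delta_L=8$, and $w=p^2+q^2\ge1$ on each entry. The corresponding block of $R^\top R+\hat L$ has trace $w+2$ and determinant $p^2q^2+w$, so its eigenvalues are at least $w/(w+2)\ge1/3$. The other two matrices in (18) have blocks $wL$ and $2L$. Therefore $\kappa_0\ge1/9$ for every $\varepsilon$.

In entry $(1,2)$, start from $\mathbf x^0=(1,1)^\top$ and $\mathbf m^0=(-\frac12,\frac12)^\top$, and set all other initial values to zero. The residual $R\mathbf x^0+\hat L\mathbf m^0$ in that entry is $(0,\varepsilon)^\top$. Since $\mathcal N=\{\mathbf 0\}\times\ker\hat L\times\ker\hat L$ and $\mathbf z^0\perp\mathcal N$, the limit is $\mathbf z^*=\mathbf 0$. Moreover, $\|\mathbf z^0\|^2=5/2$ and $2V^0/\delta_L=5+\varepsilon^2/2<6$.

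If (16) held with $\kappa_0$, then at $t=72$ we would have

$$
\|\mathbf z^{t}\|^2\le6/\mathrm e<5/2\qquad\text{for all }\varepsilon\in(0,1].
$$

But $\mathbf z^0$ is an equilibrium when $\varepsilon=0$. By continuous dependence on $\varepsilon$, at this fixed time $\|\mathbf z^t\|^2\to5/2$ as $\varepsilon\to0$. So (16) with $\kappa_0$ fails for all sufficiently small $\varepsilon$. The constant in (7) does detect this slow mode, because (6) applied to $\mathbf u^0$ gives $\mu\le2\varepsilon^2/5$.

## 6. CONCLUSION

For connected undirected graphs, the exponential estimate of Cheng et al. (2020), with a corrected $\kappa$, follows from identity (14) and elementary eigenvalue bounds. The published value of $\kappa$ fails in general. The corrected value is explicit and is no smaller than any valid constant in the error bound of the original argument.
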